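\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\be{\boldsymbol{e}}
\def\bi{\boldsymbol{i}}
\def\bp{\boldsymbol{p}}
\def\bq{\boldsymbol{q}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\bz{\boldsymbol{z}}
\def\btheta{\boldsymbol{\theta}}
\def\bzero{\mathbf{0}}
\def\calA{\mathcal{A}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\rout{\mathrm{out}}
\def\rin{\mathrm{in}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cp}{cp}

\title{Asymptotics of the area enclosed by the excursions of a nonnegative matrix of two-dimensional quasi-birth-and-death type}
\author{Claude}
\date{Autonomous unpublished manuscript}

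\begin{document}

\maketitle

\begin{abstract}
A nonnegative matrix of two-dimensional quasi-birth-and-death type gives a weight to each excursion from the level zero, and each excursion draws a closed curve in the quarter plane. The decay rates of the occupation and hitting measures of the matrix are known to be determined by three convex regions. We show that the areas cut out by these regions govern the area enclosed by an excursion. We assume that the matrix and its induced matrices are irreducible, that the potential matrix with the level zero removed is finite, and that the three regions have a common point. Then the excursions of signed area at least $n$ have total weight $\exp(-2\sqrt{|W_+|n}+o(\sqrt n))$, where $|W_+|$ is the area of an explicit, possibly nonconvex, set built from the regions. After scaling, these excursions concentrate on an explicit closed curve, which need not be simple. The main step is a sharp isoperimetric inequality for closed curves through the corner of the quarter plane.

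\smallskip
\textit{Keywords}: quasi-birth-and-death process, excursion, signed area, asymptotic decay rate, Wulff construction, limit shape
\end{abstract}

%
\section{Introduction} \label{sec:intro}

A two-dimensional quasi-birth-and-death (2d-QBD) process that leaves the level zero and comes back to it draws a closed curve. Ozawa \cite{Ozawa25} studied the two halves of such a curve for general nonnegative matrices of 2d-QBD type. His occupation measure sums the weights of the paths from the level zero to a given state, and his hitting measure sums those of the paths back. The decay rates of both are read off from three convex regions. An exponential change of the weights translates the regions and therefore changes the rates. It changes neither the weight of a closed path nor the areas of the pieces into which the regions cut one another. We ask what these areas say about closed paths, and we find that they give the tail of the area that an excursion encloses.

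We first describe the model, in the notation of \cite{Ozawa25}. Let $S_0=\{1,\dots,s_0\}$ be the set of phases. A state is a pair $(\bx,j)\in\Z_+^2\times S_0$, and $\bx$ is its level. For $\alpha\subset\{1,2\}$ and $\bi\in\Z^2$, let $A^\alpha_{\bi}$ be a nonnegative $s_0\times s_0$ matrix, which is zero unless $\bi\in\{-1,0,1\}^2$ and $i_l\ge0$ for all $l\notin\alpha$. The matrix $T$ has the blocks
\[
T_{\bx,\bx'}=A^{\alpha(\bx)}_{\bx'-\bx},\qquad \alpha(\bx)=\{l;\ x_l>0\},\qquad \bx,\bx'\in\Z_+^2 .
\]
The induced matrix $T^{\{1\}}$ has its levels in $\Z\times\Z_+$. It uses the blocks $A^{\{1\}}_{\bi}$ on the line $x_2=0$ and $A^{\{1,2\}}_{\bi}$ elsewhere. The matrix $T^{\{2\}}$ is defined symmetrically, and $T^{\{1,2\}}$ uses $A^{\{1,2\}}_{\bi}$ on all of $\Z^2$. Let $\hat T$ be the restriction of $T$ to the nonzero levels.

\begin{assumption} \label{as:irr}
The matrices $T$, $T^{\{1\}}$, $T^{\{2\}}$ and $T^{\{1,2\}}$ are irreducible.
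\end{assumption}

\begin{assumption} \label{as:finite}
All entries of $\hat\Phi=\sum_{n\ge0}\hat T^n$ are finite.
\end{assumption}

Let $\bar A^{\{1\}}_*(z)$ be the matrix whose $(x_2,x_2')$-block is $\sum_k z^k\,T^{\{1\}}_{(0,x_2),(k,x_2')}$, and define $\bar A^{\{2\}}_*(z)$ symmetrically. With $\spr$ for the spectral radius and $\cp$ for the convergence parameter, put
\[
\chi(\btheta)=\spr\Bigl(\sum_{\bi}e^{\langle\btheta,\bi\rangle}A^{\{1,2\}}_{\bi}\Bigr),\qquad
\chi_i(s)=\cp\bigl(\bar A^{\{i\}}_*(e^s)\bigr)^{-1},\quad i=1,2 .
\]
The three regions are $\Gamma^{\{1,2\}}=\{\btheta\in\R^2;\chi(\btheta)<1\}$ and $\Gamma^{\{i\}}=\{\btheta\in\R^2;\chi_i(\theta_i)<1\}$.

\begin{assumption} \label{as:common}
The regions $\Gamma^{\{1\}}$, $\Gamma^{\{2\}}$ and $\Gamma^{\{1,2\}}$ have a common point.
\end{assumption}

These three conditions are among the standing assumptions of \cite{Ozawa25}, and they are in force in everything that follows. The closure $K$ of $\Gamma^{\{1,2\}}$ is then compact and convex, and the closure of $\Gamma^{\{1\}}\cap\Gamma^{\{2\}}$ is a rectangle
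\[
I_1\times I_2=[a_1,b_1]\times[a_2,b_2]
\]
contained in the bounding box of $K$; see Section \ref{sec:prelim}.

The weight $w(\omega)$ of a path $\omega$ is the product of the entries of $T$ along it. An \textit{excursion} is a path with levels $\bx_0,\dots,\bx_l$, $l\ge1$, of which exactly $\bx_0$ and $\bx_l$ are zero. We join consecutive levels by segments and define the signed area
\[
\calA(\omega)=\frac12\int_\omega(x_1\,dx_2-x_2\,dx_1).
\]
Let $M_\pm(n)$ be the total weight of the excursions with $\pm\calA(\omega)\ge n$. It is finite by Assumption \ref{as:finite}. If $T$ is stochastic, that assumption is automatic. In that case $M_+(n)/s_0$ is the probability that the process, started at the level zero in a uniformly chosen phase, completes its first excursion and encloses a signed area of at least $n$.

Let $E_+$ be the set of points $\btheta\notin K$ such that $K$ has a point directly above $\btheta$ and a point directly to its left. This is the lower right corner of the bounding box of $K$, outside $K$. Let $E_-$ be the upper left corner, defined in the same way, and put
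\begin{align}
&K_+=\{\btheta\in K;\ \theta_1\le b_1,\ \theta_2\ge a_2\},&&W_+=K_+\cup\bigl(E_+\cap(I_1\times I_2)\bigr), \label{eq:Wplus}\\
&K_-=\{\btheta\in K;\ \theta_1\ge a_1,\ \theta_2\le b_2\},&&W_-=K_-\cup\bigl(E_-\cap(I_1\times I_2)\bigr). \label{eq:Wminus}
\end{align}
Under Assumptions \ref{as:irr}--\ref{as:common}, we prove that
\begin{equation}
\lim_{n\to\infty}\frac{1}{\sqrt n}\log M_\pm(n)=-2\sqrt{|W_\pm|}, \label{eq:main}
\end{equation}
where $|\cdot|$ denotes area. We also prove that the excursions counted by $M_\pm(n)$ have a limit shape. It is the boundary of $W_\pm$ turned through a right angle, with at most two pieces slid along the axes to the origin.

Earlier work on the tail asymptotics of such models concerns the weight of a distant state; see Miyazawa \cite{Miyazawa15}, Ozawa and Kobayashi \cite{Ozawa18}, Ignatiouk-Robert \cite{Ignatiouk23} and \cite{Ozawa25}. In dimension one, a tail on the scale $\sqrt n$ is known for the area under the graph of an excursion; see Duffy and Meyn \cite{Duffy14} and Perfilev and Wachtel \cite{Perfilev18}. Rotated level curves of a moment generating function appear as optimal paths in the work of Akopyan and Vysotsky \cite{Akopyan21} on convex hulls of planar walks without boundaries.

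The closest relatives of \eqref{eq:main} are the Wulff construction of equilibrium crystals \cite{Dobrushin92} and its versions for a crystal on a wall \cite{Winterbottom67,Bodineau01} and in a corner \cite{Zia88}. The set $K_+$ is the truncation familiar from those constructions. An excursion differs from the boundary of a crystal in that it must pass through the corner, may cross itself, and may use each axis in both directions at different costs. These differences produce the second set in \eqref{eq:Wplus}. To our knowledge, neither the tail \eqref{eq:main} nor this variational problem has been considered before. We borrow two devices: the comparison of curves of equal width, from Schmidt's proof of the isoperimetric inequality \cite{Schmidt39}, and the skeleton method of \cite{Alexander90,Dobrushin92}.

Section \ref{sec:prelim} contains estimates for the induced matrices and defines the cost of a curve. In Section \ref{sec:iso} we solve the isoperimetric problem for this cost; see Theorems \ref{th:iso} and \ref{th:stab}. In Section \ref{sec:asym} we derive the decay rates and limit shapes; see Theorems \ref{th:rate} and \ref{th:shape}. Section \ref{sec:concl} comments on the scope of the results.

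\medskip
\textit{Notation for paths and polygons.}
The unit vectors of $\R^2$ are $\be_1$ and $\be_2$. The number of steps of a path $\omega$ is $|\omega|$. A \textit{rooted polygon} is an oriented closed polygonal curve in $\R_+^2$ that starts and ends at $\bzero$; it may intersect itself. The Hausdorff distance between the images of two curves is $d_H$. Convergence of curves means uniform convergence of parametrizations on $[0,1]$ with a common Lipschitz constant.

%
\section{Preliminaries} \label{sec:prelim}

\subsection{The regions}

For an irreducible nonnegative matrix $A$ and any index $y$, we have $\cp(A)^{-1}=\sup_n([A^n]_{y,y})^{1/n}$. For the matrices defining $\chi$ and $\chi_i$, these entries are sums of exponentials with nonnegative coefficients. Hence $\chi$ and $\chi_i$ are convex, as in \cite{Ozawa21}. They are finite because the row sums are bounded. They tend to infinity at infinity, because Assumption \ref{as:irr} provides paths with displacements $\pm\be_i$ that return to their initial phase. So $K=\{\chi\le1\}$ and $I_i=\{\chi_i\le1\}$ are compact and convex.

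The function $\chi$ is a simple eigenvalue and so is real analytic. Its gradient does not vanish on $\partial K$, and it cannot equal $1$ on a segment without doing so on a whole line. Thus $\partial K$ is smooth and strictly convex.

Multiplying every $A^\alpha_{\bi}$ by $e^{\langle\btheta^\circ,\bi\rangle}$ preserves the assumptions and the weights of the excursions, and translates the regions by $-\btheta^\circ$. By Assumption \ref{as:common}, we may therefore suppose from now on that
\begin{equation}
\bzero\in\Gamma^{\{1,2\}},\qquad a_i<0<b_i,\quad i=1,2. \label{eq:gauge}
\end{equation}

\subsection{Potential matrices}

Put $h(\bv)=\max_{\btheta\in K}\langle\btheta,\bv\rangle$ and $h_i(u)=\max\{a_iu,b_iu\}$. The next two lemmas are of a standard kind; compare \cite{Ozawa21}. We prove them in the form needed here.

\begin{lemma} \label{le:upper}
For $\varepsilon\in(0,1)$ there are $r>1$ and $c<\infty$ such that, for all $\bx,\bx'\in\Z^2$, $k,k'\in\Z$ and $j,j'\in S_0$,
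\begin{align*}
&\sum_{n\ge0}r^n\bigl[(T^{\{1,2\}})^n\bigr]_{(\bx,j),(\bx',j')}\le c\,e^{-(1-\varepsilon)h(\bx'-\bx)},\\
&\sum_{n\ge0}r^n\bigl[(T^{\{i\}})^n\bigr]_{(k\be_i,j),(k'\be_i,j')}\le c\,e^{-(1-\varepsilon)h_i(k'-k)},\quad i=1,2 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:gauge}, we can choose $r>1$ with $r\chi<1$ on $(1-\varepsilon)K$ and $r\chi_i<1$ on $(1-\varepsilon)I_i$. Multiply the first sum by $e^{\langle\btheta,\bx'-\bx\rangle}$ and add over $\bx'$. The result is an entry of $(I-r\sum_{\bi}e^{\langle\btheta,\bi\rangle}A^{\{1,2\}}_{\bi})^{-1}$, which is bounded for $\btheta\in(1-\varepsilon)K$. This gives the first bound. The second follows in the same way from the finiteness of $\sum_nr^n\bar A^{\{i\}}_*(e^s)^n$ at the two end points $s$ of $(1-\varepsilon)I_i$.
\end{proof}

Let $F^\alpha(\bv)$ be the total weight, under $T^\alpha$, of the \textit{first-passage paths} from $(\bzero,1)$ to $(\bv,1)$, that is, of the paths that visit $(\bv,1)$ only at their end. In particular, $F^\alpha(\bzero)=1$.

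\begin{lemma} \label{le:lower}
For $\bv\in\Z^2$, $u\in\Z$ and $i=1,2$,
\[
\lim_{k\to\infty}\frac1k\log F^{\{1,2\}}(k\bv)=-h(\bv),\qquad
\lim_{k\to\infty}\frac1k\log F^{\{i\}}(ku\be_i)=-h_i(u).
\]
Moreover $h_i(u)\le h(u\be_i)$, so that $I_i$ lies in the projection of $K$ on the $\theta_i$-axis.
\end{lemma}

\begin{proof}
Write $F=F^{\{1,2\}}$, and let $g(\bv)$ be the $((\bzero,1),(\bv,1))$-entry of $\sum_n(T^{\{1,2\}})^n$. It is positive and finite. We have $g(\bv)=F(\bv)g(\bzero)$ and $g(\bv+\bv')\ge F(\bv)g(\bv')$, so $-\log F$ is subadditive. Hence $\tilde h(\bv)=-\lim_kk^{-1}\log F(k\bv)$ exists, satisfies $F\le e^{-\tilde h}$, and extends to the support function of a compact convex set $\tilde K$. Lemma \ref{le:upper} gives $K\subset\tilde K$. If $\btheta$ is interior to $\tilde K$, then $\sum_{\bv}e^{\langle\btheta,\bv\rangle}g(\bv)<\infty$, which forces $\chi(\btheta)\le1$. So $\tilde K=K$. The same argument on $\Z\be_i$ gives the second limit.

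For the last claim, take finitely many of the paths counted by $F(ku\be_i)$ that carry half of its weight. Concatenate $l$ of them at a fixed large distance from the $x_i$-axis, and join the two ends to the axis by fixed paths. This yields paths of $T^{\{i\}}$ from $(\bzero,1)$ to $(lku\be_i,1)$, of total weight at least a constant times $(F(ku\be_i)/2)^l$. Apply Lemma \ref{le:upper}, and let $l\to\infty$, $k\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Cost of a curve}

For $\bx\in\R_+^2$, let $K(\bx)$ be the set of $\btheta\in K$ such that $\theta_1\in I_1$ if $x_2=0$, and $\theta_2\in I_2$ if $x_1=0$. The \textit{cost} of a Lipschitz curve $\pi$ in $\R_+^2$ is
\[
L(\pi)=\int\max_{\btheta\in K(\pi(t))}\langle\btheta,\dot\pi(t)\rangle\,dt .
\]
A segment with increment $\bv$ costs $h_i(v_i)$ if it lies on the $x_i$-axis, and $h(\bv)$ otherwise. By \eqref{eq:gauge}, there is $c_0>0$ such that
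\begin{equation}
L(\pi)\ge c_0\,\mathrm{length}(\pi). \label{eq:coercive}
\end{equation}
If $f\ge0$ is lower semicontinuous and is convex in its second argument, then $\int f(\pi,\dot\pi)\,dt$ is lower semicontinuous under convergence of curves (Ioffe \cite{Ioffe77}). This applies to $L$, since $K(\bx)\subset K(\bx')$ for all $\bx'$ near $\bx$. Line integrals of continuous vector fields, and in particular $\calA$, are continuous under this convergence.

For a continuous vector field $\btheta(\cdot)$, define the \textit{defect}
\[
D(\pi,\btheta)=L(\pi)-\int_\pi\langle\btheta(\bx),d\bx\rangle .
\]
It is nonnegative if $\btheta(\bx)\in K(\bx)$ along $\pi$. In that case we call $\pi$ \textit{tight} for $\btheta$ when the defect is zero. This means that the velocity is almost everywhere an outer normal of $K(\bx)$ at $\btheta(\bx)$, where the zero vector counts as a normal.

%
\section{An isoperimetric inequality for rooted polygons} \label{sec:iso}

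\subsection{The extremal curve} \label{sec:curve}

The \textit{lower right arc} of $\partial K$, from the lowest point to the rightmost point, is the graph of a strictly increasing function. Extend that function to an increasing homeomorphism $\phi$ of $\R$, and put $\psi=\phi^{-1}$. Within the bounding box of $K$, the points with $\theta_2<\phi(\theta_1)$ are exactly those of $E_+$. So $\phi(0)\le0$, and \eqref{eq:gauge} gives
\begin{equation}
\phi(a_1)<b_2. \label{eq:NW}
\end{equation}
We distinguish two cases:
\[
\mbox{(C1)}\ \ a_2\ge\phi(b_1),\qquad\qquad \mbox{(C2)}\ \ a_2<\phi(b_1).
\]
We have $W_+=K_+$ in case (C1), and $|W_+|>|K_+|$ in case (C2).

The point $\bq=(\max_{W_+}\theta_1,\min_{W_+}\theta_2)$ belongs to $W_+$. In case (C2) it is $(b_1,a_2)$. In case (C1), if $\bq$ were not in $K$ it would be in $E_+$, and then $a_2\le q_2<\phi(q_1)\le\phi(b_1)$, a contradiction.

Run once around $\partial W_+$ anticlockwise from $\bq$, and apply the rotation
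\[
\btheta\mapsto(\theta_2-q_2,\ q_1-\theta_1).
\]
This gives a closed curve in $\R_+^2$ that starts at $\bzero$. We define $\gamma_+$ by modifying it as follows.
\begin{itemize}
\item If $b_2<\phi(b_1)$, the curve begins with a segment of length $b_2-a_2$ on the $x_1$-axis, followed by a vertical segment and an arc back to that axis. We move the first piece after the other two. Then $\gamma_+$ first climbs the $x_2$-axis, and descends to the $x_1$-axis along $x_2=b_1-\psi(b_2+x_1)$.
\item If $a_2<\phi(a_1)$, the curve ends with an arc leaving the $x_2$-axis, a horizontal segment back to that axis, and a segment of length $b_1-a_1$ on it. We move the last piece before the other two. Then $\gamma_+$ ends by descending along $x_2=a_1-\psi(a_2+x_1)$ and returning to $\bzero$ on the $x_1$-axis.
\end{itemize}

\begin{proposition} \label{pr:curve}
We have $\calA(\gamma_+)=|W_+|$ and $L(\gamma_+)=2|W_+|$.
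\end{proposition}

\begin{proof}
The first modification preserves $-\oint x_2\,dx_1$ and the second preserves $\oint x_1\,dx_2$. Both integrals equal $\calA$, so $\calA(\gamma_+)=|W_+|$.

An element $d\btheta$ of $\partial W_+$ corresponds to the element $d\bx=(d\theta_2,-d\theta_1)$ of $\gamma_+$, and its cost is $\langle\btheta,d\bx\rangle$. On the arcs of $\partial K$, this holds because $d\bx$ is an outer normal of $K$. The segments on the lines $\theta_1=b_1$ and $\theta_1=a_1$ become rightward and leftward motion on the $x_1$-axis. Those on $\theta_2=b_2$ and $\theta_2=a_2$ become upward and downward motion on the $x_2$-axis. Hence $L(\gamma_+)=\oint_{\partial W_+}(\theta_1\,d\theta_2-\theta_2\,d\theta_1)=2|W_+|$.
\end{proof}

\begin{remark}
In our notation, the decay rates found in \cite{Ozawa25} for the occupation measure in direction $\be_1$ and for the hitting measure in direction $\be_2$ are
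\[
s_1^*=\min\{b_1,\psi(b_2)\},\qquad s_{R,2}^*=\min\{-a_2,-\phi(a_1)\}.
\]
So $\gamma_+$ starts by climbing the $x_2$-axis to the height $b_1-s_1^*$, and it finishes by running the distance $-a_2-s_{R,2}^*$ back along the $x_1$-axis.
\end{remark}

\subsection{Estimates for cycles}

For $\bp\in\R^2$ and $\bx\in\R_+^2$, put
\begin{align*}
&\Pi_{\bp}(\bx)=\int_{-\infty}^{p_1-x_2}\bigl(\phi(s)-p_2-x_1\bigr)^+ds,\qquad
\Omega_{\bp}=\{\bx\in\R_+^2;\ p_2+x_1<\phi(p_1-x_2)\},\\
&V_{p_2}(\bx)=\bigl(\psi(p_2+x_1),\,p_2+x_1\bigr),\qquad H_{p_1}(\bx)=\bigl(p_1-x_2,\,\phi(p_1-x_2)\bigr).
\end{align*}
The function $\Pi_{\bp}$ is continuously differentiable and is positive exactly on $\Omega_{\bp}$. Its gradient is
\begin{equation}
\nabla\Pi_{\bp}=V_{p_2}-H_{p_1}\ \mbox{ on }\Omega_{\bp},\qquad \nabla\Pi_{\bp}=\bzero\ \mbox{ elsewhere}. \label{eq:grad}
\end{equation}
We write $\Omega=\Omega_{(b_1,a_2)}$, $\Omega^{\rout}=\Omega_{(b_1,b_2)}$ and $\Omega^{\rin}=\Omega_{(a_1,a_2)}$. The closures of the last two sets are compact subsets of $\Omega$. Define
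\[
N=\Pi_{(b_1,a_2)}-\Pi_{(b_1,b_2)}-\Pi_{(a_1,a_2)} .
\]
By \eqref{eq:NW}, $N(\bx)$ is the area of the part of $(I_1\times I_2)+(-x_2,x_1)$ that lies below the graph of $\phi$. So $N$ is positive on $\Omega$ and zero elsewhere, and
\begin{equation}
|W_+|=|K_+|+N(\bzero). \label{eq:WN}
\end{equation}
On $\Omega$ we also have
\begin{equation}
-\partial N/\partial x_2=\min\{\phi(b_1-x_2),\,b_2+x_1\}-\max\{\phi(a_1-x_2),\,a_2+x_1\}>0. \label{eq:Nmono}
\end{equation}

Let $[t_0,t_0+X]$ be the range of $\theta_2$ on $K_+$, and let $[\rho^-(t),\rho^+(t)]$ be the horizontal section of $K_+$ at height $t$. By the strict convexity of $K$, the top section is a single point. In case (C2) we have $t_0=a_2$, $\phi(b_1)<t_0+X$, and $\rho^+=\psi$ on $[a_2,\phi(b_1)]$.

A \textit{cycle} is an oriented simple closed polygon in $\R_+^2$, or a segment run once in each direction. It is \textit{positive} if it is simple and anticlockwise. Its \textit{width} is the length of the range of $x_1$ on it. In this subsection, positive cycles are assumed to have width at most $X$. To a cycle $C$ we attach a number $m$ and a field $U$ as follows.
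\begin{itemize}
\item If $C$ is positive, let $m=\min_Cx_1$. For $m\le x_1\le m+X$, let $U^\pm(\bx)=(\rho^\pm(t),t)$ with $t=t_0+x_1-m$, and take $U=U^+$.
\item If $C$ is not positive, let $m=0$. Take $U=\bzero$ in case (C1). In case (C2), take $U(\bx)=(\psi(t),t)$ with $t=\min\{a_2+x_1,\phi(b_1)\}$.
\end{itemize}
The first coordinate of $U$ depends only on $x_1$, so it contributes nothing to an integral around $C$. Green's formula for the second coordinate gives
\begin{equation}
\oint_C\langle U,d\bx\rangle\ge\calA(C),\quad\mbox{with equality if $C$ is positive}. \label{eq:green}
\end{equation}
On the domain of $U$, define
\begin{align*}
&G^{\rout}=\Pi_{(b_1,a_2-m)}-\Pi_{(b_1,b_2)},&&\btheta^{\rout}=U-\nabla G^{\rout},\\
&G^{\rin}=\bigl(\Pi_{(b_1,a_2-m)}-\Pi_{(b_1,a_2)}\bigr)+\Pi_{(a_1,a_2)},&&\btheta^{\rin}=U-\nabla G^{\rin}.
\end{align*}
Then $G^{\rout}-G^{\rin}=N$, and both summands of $G^{\rin}$ are nonnegative. In case (C1), $G^{\rout}$, $G^{\rin}$ and $N$ all vanish there. On $\Omega'=\Omega_{(b_1,a_2-m)}$ we have $U=V_{a_2-m}$, so \eqref{eq:grad} gives
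\begin{equation}
\btheta^{\rout}=\begin{cases}V_{b_2}&\mbox{on }\Omega^{\rout},\\ H_{b_1}&\mbox{on }\Omega'\setminus\Omega^{\rout},\\ U&\mbox{elsewhere},\end{cases}
\qquad
\btheta^{\rin}=\begin{cases}H_{a_1}&\mbox{on }\Omega^{\rin},\\ V_{a_2}&\mbox{on }\Omega\setminus\Omega^{\rin},\\ H_{b_1}&\mbox{on }\Omega'\setminus\Omega,\\ U&\mbox{elsewhere}.\end{cases} \label{eq:fields}
\end{equation}
Both fields are continuous, and their values on $\Omega$ do not depend on $C$. Each value of type $V$ or $H$ in \eqref{eq:fields} lies on the graph of $\phi$ and satisfies $\theta_1\le b_1$ and $\theta_2\ge a_2$. It therefore lies on the lower right arc and in $K_+$.

\begin{lemma} \label{le:admissible}
On every arc of $C$, the defects of $\btheta^{\rout}$ and $\btheta^{\rin}$ are nonnegative. If $C$ is positive, so is the defect of $U^-$.
\end{lemma}

\begin{proof}
A positive cycle has its interior on its left. So it runs along the $x_1$-axis only to the right, and along the $x_2$-axis only downward. The cost of each of its elements is therefore at least the support function of $K_+$. All three fields take their values in $K_+$, which proves the claim for positive cycles.

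For the other cycles, case (C1) is trivial. In case (C2) the values lie in $K$, and \eqref{eq:fields} gives
\begin{equation}
\begin{aligned}
&\theta^{\rout}_1(x_1,0)=\min\{b_1,\psi(b_2+x_1)\},\\
&\theta^{\rout}_2(0,x_2)=\max\{a_2,\min\{b_2,\phi(b_1-x_2)\}\},\\
&\theta^{\rin}_1(x_1,0)=\max\{a_1,\min\{b_1,\psi(a_2+x_1)\}\},\\
&\theta^{\rin}_2(0,x_2)=\max\{a_2,\phi(a_1-x_2)\}.
\end{aligned} \label{eq:axes}
\end{equation}
By \eqref{eq:NW}, both fields belong to $K(\bx)$ at every $\bx$.
\end{proof}

We write $C[\bz,\bz']$ for the arc of $C$ from $\bz$ to $\bz'$. The arcs $C[\bz,\bz']$ and $C[\bz',\bz]$ are always taken to be complementary.

\begin{lemma} \label{le:cycle}
{\rm(i)} For $\bz,\bz'\in C$,
\[
L(C)-\calA(C)\ge N(\bz)-N(\bz')+D(C[\bz,\bz'],\btheta^{\rout})+D(C[\bz',\bz],\btheta^{\rin}).
\]
{\rm(ii)} Let $C$ be positive of width $X$, and let $\bz\in C$. Let $\bz_l$, $\tilde\bz$ and $\bz_r$ be the lowest points of $C$ on the line $x_1=m$, on the vertical line through $\bz$, and on the line $x_1=m+X$, respectively. Then $N(\tilde\bz)\ge N(\bz)$, and
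\begin{align*}
L(C)-\calA(C)&=|K_+|+N(\tilde\bz)+G^{\rin}(\bz_l)\\
&\quad+D(C[\bz_l,\tilde\bz],\btheta^{\rin})+D(C[\tilde\bz,\bz_r],\btheta^{\rout})+D(C[\bz_r,\bz_l],U^-).
\end{align*}
\end{lemma}

\begin{proof}
(i) The two line integrals add up to $\oint_C\langle U,d\bx\rangle+N(\bz)-N(\bz')$. Now use \eqref{eq:green}.

(ii) The inequality follows from \eqref{eq:Nmono}. The downward rays from $\bz_l$, $\tilde\bz$ and $\bz_r$ lie outside $C$, so $C$ visits these points in this order. The three line integrals add up to
\[
\oint_C\langle U,d\bx\rangle+G^{\rin}(\bz_l)+N(\tilde\bz)-G^{\rout}(\bz_r)+\int_{t_0}^{t_0+X}\bigl(\rho^+(t)-\rho^-(t)\bigr)dt .
\]
The first term is $\calA(C)$ and the last is $|K_+|$. Finally, $G^{\rout}(\bz_r)=0$ because $\bz_r\notin\Omega'$.
\end{proof}

\subsection{The inequality}

\begin{theorem} \label{th:iso}
Under the normalization \eqref{eq:gauge}, every rooted polygon $\gamma$ satisfies
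\[
L(\gamma)^2\ge4\,|W_+|\,\calA(\gamma).
\]
\end{theorem}

\begin{proof}
We may suppose that $\calA(\gamma)>0$. Subdivide $\gamma$ so that any two edges either have the same image or share at most an end point. It is then a closed walk in a plane graph, and its edges can be partitioned into cycles. Both $L$ and $\calA$ are additive over the cycles, so at least one cycle is positive. Dilate $\gamma$ by the factor $\lambda>0$ that makes the largest width of a positive cycle equal to $X$.

Since $\lambda\gamma$ is connected, there are distinct cycles $C_1,\dots,C_k$ and points $\bz_0=\bzero\in C_1$ and $\bz_j\in C_j\cap C_{j+1}$, $1\le j<k$, such that $C_k$ is positive of width $X$. Lemmas \ref{le:admissible} and \ref{le:cycle} give
\begin{equation}
\begin{aligned}
&L(C_j)-\calA(C_j)\ge N(\bz_{j-1})-N(\bz_j),\quad 1\le j<k,\\
&L(C_k)-\calA(C_k)\ge|K_+|+N(\bz_{k-1}),\\
&L(C)-\calA(C)\ge0\quad\mbox{for every other cycle $C$}.
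\end{aligned} \label{eq:chain}
\end{equation}
Adding these inequalities and using \eqref{eq:WN}, we obtain
\begin{equation}
\lambda L(\gamma)\ge\lambda^2\calA(\gamma)+|W_+|. \label{eq:lambda}
\end{equation}
The right-hand side is at least $2\lambda\sqrt{|W_+|\calA(\gamma)}$.
\end{proof}

\subsection{Nearly extremal polygons}

To identify the nearly extremal polygons, we need two lemmas on curves with vanishing defect. In the first, ``follows'' is meant up to a monotone change of parameter.

\begin{lemma} \label{le:tight}
Suppose that (C2) holds.

{\rm(i)} Let $\pi$ start at $\bzero$ and be tight for $\btheta^{\rout}$ while it is in $\Omega$. Then either $\pi$ stays in $\Omega^{\rout}$, or it follows $\gamma_+$ until it ends or leaves $\Omega$ at $(\phi(b_1)-a_2,0)$.

{\rm(ii)} Let $\pi$ end at $\bzero$ and be tight for $\btheta^{\rin}$ while it is in $\Omega$. Then either $\pi$ stays in $\Omega^{\rin}$, or its reversal follows the reversal of $\gamma_+$ until it ends or leaves $\Omega$ at $(0,b_1-\psi(a_2))$.
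\end{lemma}

\begin{proof}
(i) Consider $\pi$ before it leaves $\Omega$. Off the axes, its velocity is an outer normal on the lower right arc, so $\dot x_1\ge0\ge\dot x_2$. On an axis, the velocity is almost everywhere parallel to that axis. By \eqref{eq:axes} and \eqref{eq:NW}, the curve can move on the $x_1$-axis only to the right, and only outside $\Omega^{\rout}$. It can move on the $x_2$-axis only upward, and only while $x_2\le b_1-\psi(b_2)$. If $\Omega^{\rout}$ is empty, it follows that $x_2\equiv0$, and the claim holds.

Otherwise, $\pi$ climbs the $x_2$-axis to a height of at most $b_1-\psi(b_2)$, and it never returns to this axis after leaving it. Off the axes, tightness means that $x_2+\psi(b_2+x_1)$ is constant while $\pi$ is in $\Omega^{\rout}$, and that $x_1-\phi(b_1-x_2)$ is constant while $\pi$ is outside the closure of $\Omega^{\rout}$. So, between the two axes, $\pi$ can neither reach nor leave the arc $x_2=b_1-\psi(b_2+x_1)$. If it starts below the arc, it stays in $\Omega^{\rout}$. If it starts on the arc, it follows the arc and then the $x_1$-axis.

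(ii) Reverse time, exchange $x_1$ and $x_2$, and replace $\btheta$ by $(-\theta_2,-\theta_1)$. This turns (ii) into (i) for the transformed sets.
\end{proof}

\begin{lemma} \label{le:arcs}
Let $\pi_n\to\pi$, where the $\pi_n$ are arcs of positive cycles of width at most $X$ whose numbers $m_n$ tend to $m$. Suppose that the defects of $\pi_n$ for one of the fields $\btheta^{\rout}$, $\btheta^{\rin}$, $U^-$ of these cycles tend to zero.

{\rm(i)} Along $\pi$, the coordinate $x_1$ is nondecreasing in the first two cases and nonincreasing in the third.

{\rm(ii)} On a time interval where the limiting field equals $U^\pm$, the quantity $x_2+\rho^\pm(t_0+x_1-m)$ is constant while $m<x_1<m+X$. On such an interval, $\pi$ can move only downward on $x_1=m$ and only upward on $x_1=m+X$.
\end{lemma}

\begin{proof}
On these arcs, $L$ dominates the integral of the support function of $K_+$, and that integral is lower semicontinuous. Hence $\dot\pi$ is almost everywhere an outer normal of $K_+$ at the value of the limiting field.

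On the lines $x_1=m$ and $x_1=m+X$, the velocity is almost everywhere vertical, and $U^\pm$ is a lowest and a highest point of $K_+$, respectively. Between these lines, the field is the right end (for $U^-$, the left end) of a section of $K_+$ at a height in $(t_0,t_0+X)$. Every nonzero outer normal there has a positive (for $U^-$, negative) first coordinate. It is parallel to $(1,-(\rho^\pm)'(t))$, except at finitely many heights $t$. In (ii), these heights correspond to finitely many values of $x_1$, at which $\dot x_1$, and therefore $\dot\pi$, vanishes almost everywhere. Both claims follow.
\end{proof}

\begin{theorem} \label{th:stab}
Under the normalization \eqref{eq:gauge}, let $\gamma_n$ be rooted polygons with $\liminf_n\calA(\gamma_n)\ge|W_+|$ and $\limsup_nL(\gamma_n)\le2|W_+|$. Then $d_H(\gamma_n,\gamma_+)\to0$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:iso}, $\calA(\gamma_n)\to|W_+|$ and $L(\gamma_n)\to2|W_+|$. By \eqref{eq:lambda}, the dilation factors tend to $1$, so we may suppose that they equal $1$. We use the cycles $C_1,\dots,C_k$ from the proof of that theorem and suppress the index $n$. The sum of the differences between the two sides in \eqref{eq:chain} tends to zero.

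It suffices to prove the claim along a subsequence. By \eqref{eq:coercive} the lengths are bounded, so we may suppose that each of the finitely many curves, points and numbers considered below converges. If the defects of a sequence of curves tend to zero, lower semicontinuity on subintervals shows that the limit is tight while it is in $\Omega$.

\textit{Step 1: the connecting cycles in case (C2).} Choose $\eta>0$ such that $N>\eta$ at $\bzero$ and on the closures of $\Omega^{\rout}$ and $\Omega^{\rin}$. We claim that $C_1,\dots,C_{k-1}$ lie in $\{N>\eta\}$ for large $n$.

Suppose not. Let $C_j$, $j<k$, be the first cycle that does not, and let $\bz'$ minimize $N$ on $C_j$. Follow $C_1,\dots,C_j$ from $\bzero$ through $\bz_1,\dots,\bz_{j-1}$ to $\bz'$, and return to $\bzero$ along the complementary arcs. Use the fields $\btheta^{\rout}$ on the way out and $\btheta^{\rin}$ on the way back. Since $N(\bz')\le N(\bz_j)$, Lemma \ref{le:cycle}(i) shows that the total defect tends to zero.

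By Lemma \ref{le:tight}(i), the limit curve reaches a point $(u,0)$ with $N(u,0)=\eta$. The choice of $\eta$ gives $u>u_*:=\max\{0,\phi(a_1)-a_2\}$. On the other hand, $\dot x_1\ge0$ almost everywhere on $\{x_1>u_*\}$. In $\Omega$, this holds because the fields lie on the lower right arc and, by \eqref{eq:axes}, their first coordinates on the $x_1$-axis exceed $a_1$ for $x_1>u_*$. Outside $\Omega$, the curve is locally a limit of arcs of $C_j$. Along a subsequence, $C_j$ is either never positive, in which case the same reason applies, or always positive, in which case Lemma \ref{le:arcs}(i) applies. So the limit curve cannot return to $\bzero$. This contradiction proves the claim.

\textit{Step 2: the limit near the origin in case (C2).} Apply Lemma \ref{le:cycle}(ii) to $C_k$ and $\bz=\bz_{k-1}$. Then $G^{\rin}(\bz_l)\to0$ and $N(\tilde\bz)-N(\bz)\to0$. Since $N(\bz)>\eta$, \eqref{eq:Nmono} shows that $\bz$ and $\tilde\bz$ have the same limit. Hence the limits of the following five curves join into a closed curve $\pi$:
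\begin{itemize}
\item the arcs $C_j[\bz_{j-1},\bz_j]$, $j<k$, from $\bzero$ to $\bz$, followed by $C_k[\tilde\bz,\bz_r]$ (the outward part);
\item $C_k[\bz_r,\bz_l]$ (the upper part);
\item $C_k[\bz_l,\tilde\bz]$, followed by the arcs $C_j[\bz_j,\bz_{j-1}]$, $j<k$, from $\bz$ to $\bzero$ (the inward part).
\end{itemize}
From here on, $m$, $\bz_l$ and $\bz_r$ denote the limits of the quantities attached to $C_k$.

Since $\bz_r\notin\Omega$, Lemma \ref{le:tight}(i) shows that the outward part follows $\gamma_+$ up to $(\phi(b_1)-a_2,0)$. Since $G^{\rin}(\bz_l)=0$, we have $\bz_l\notin\Omega^{\rin}$. So the reversed inward part follows the reversed $\gamma_+$ until it either ends at $\bz_l\in\Omega$ or leaves $\Omega$ at a point of the $x_2$-axis. In the first case, $G^{\rin}(\bz_l)=0$ forces $m=0$. In the second case, Step 1 shows that the exit point lies on the limit of $C_k[\bz_l,\tilde\bz]$, so again $m=0$.

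Thus $\Omega'=\Omega$, and $\bz_l$ is on the $x_2$-axis. By Lemma \ref{le:arcs}, the inward part descends this axis and then finishes as $\gamma_+$ does.

\textit{Step 3: the rest of the limit.} In case (C1), let $\pi$ be the limit of $C_k$ alone; here $\btheta^{\rout}=\btheta^{\rin}=U^+$. In both cases, Lemma \ref{le:arcs} determines the remaining parts of $\pi$. It moves to the right along a graph $x_2=\kappa-\rho^+(t_0+x_1-m)$ and rises by some $s\ge0$ on the line $x_1=m+X$. It then moves to the left along $x_2=\kappa+s-\rho^-(t_0+x_1-m)$ and descends on $x_1=m$. In case (C2), Step 2 gives $\kappa=b_1$. So $\pi$ is $\gamma_+$ with its upper arc raised by $s$, up to a translation in case (C1). In particular, $\calA(\pi)=|W_+|+sX$.

By \eqref{eq:chain}, the total cost of the cycles used to form $\pi$ is at least their total area plus $|W_+|$, and this quantity tends to $2|W_+|+sX$. Therefore $s=0$, and the total cost of all the other cycles tends to zero. By \eqref{eq:coercive}, so does their total length. Since $\gamma_n$ is connected, $d_H(\gamma_n,\pi)\to0$. In case (C1), $\pi$ is then a translate of $\gamma_+$ that lies in $\R_+^2$ and contains $\bzero$, so the translation is zero.
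\end{proof}

%
\section{Asymptotics of the enclosed area} \label{sec:asym}

\subsection{Lower bound}

\begin{proposition} \label{pr:lower}
We have $\liminf_{n\to\infty}n^{-1/2}\log M_+(n)\ge-2\sqrt{|W_+|}$.
\end{proposition}

\begin{proof}
Inscribe fine polygons in $\gamma_+$, with the ends of all its arcs and segments among the vertices. This does not increase the cost, because $h$ is sublinear. Then move the vertices slightly to rational points, keeping their zero coordinates, and dilate. By Proposition \ref{pr:curve}, we obtain rooted polygons $\gamma$ with integer vertices for which $L(\gamma)/\sqrt{\calA(\gamma)}$ exceeds $2\sqrt{|W_+|}$ by arbitrarily little. They meet $\bzero$ only at their ends.

Fix such a polygon, with $d$ edges, and fix $\varepsilon>0$. By Lemma \ref{le:lower}, there is $k$ with the following property. For each edge $e$, with increment $\bv$, there is a finite family of first-passage paths with displacement $k\bv$ and total weight at least $e^{-k(L(e)+\varepsilon)}$. These are paths of $T^{\{i\}}$ if $e$ lies on the $x_i$-axis, and of $T^{\{1,2\}}$ otherwise.

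For large $l$, divide each edge of $lk\gamma$ into $l$ equal parts. Replace each part, except the first $l_0$ and the last $l_0$, by a translate of any member of the corresponding family. If $l_0$ is large enough, independently of $l$, these translates lie in $\Z_+^2$ and meet no axis other than one containing the edge. They are therefore paths of $T$ with unchanged weights.

The end points of the gap around a vertex have positions relative to that vertex which do not depend on $l$. By Assumption \ref{as:irr}, we can fill the gap at each nonzero vertex by a translate of a fixed path of the appropriate induced matrix. We fill the two gaps at $\bzero$ by fixed paths of $T$ with no intermediate visit to the level zero.

For large $l$ we obtain excursions, and the first-passage property ensures that different choices give different excursions. Their total weight is at least a constant times $e^{-lk(L(\gamma)+d\varepsilon)}$. Each has area $l^2k^2\calA(\gamma)+O(l)$, because each replacement changes the area by a bounded amount. Since $M_+$ is nonincreasing, the lower limit is at least $-(L(\gamma)+d\varepsilon)/\sqrt{\calA(\gamma)}$. The claim follows.
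\end{proof}

\subsection{Skeletons}

\begin{proposition} \label{pr:skeleton}
For $\varepsilon\in(0,1/2)$, there are $\delta>0$, $c<\infty$ and a map $\sigma$ from excursions to rooted polygons such that
\begin{align}
&d_H(\omega,\sigma(\omega))\le c,\qquad|\calA(\omega)-\calA(\sigma(\omega))|\le c\,|\omega|, \label{eq:sk1}\\
&\sum_\omega w(\omega)\exp\bigl((1-2\varepsilon)L(\sigma(\omega))+\delta|\omega|\bigr)<\infty. \label{eq:sk2}
\end{align}
\end{proposition}

\begin{proof}
Take $r$ from Lemma \ref{le:upper}. Let $R$ be a large integer, and let $B=\{0,\dots,R\}^2$. A \textit{piece} is a path that starts at a level $\bx\notin B$ and whose levels, except possibly the last, are at maximum-norm distance less than $R$ from $\bx$. It is \textit{complete} if the last level is at distance $R$.

A piece meets at most one axis. If it meets none, its skeleton is the segment joining its ends, and it is a path of $T^{\{1,2\}}$. If it meets the $x_i$-axis, its skeleton joins its starting level, its first and last levels on that axis, and its final level. The piece then consists of a path of $T^{\{1,2\}}$, a path of $T^{\{i\}}$, and possibly one step off the axis followed by another path of $T^{\{1,2\}}$.

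By Lemma \ref{le:upper}, the pieces $\beta$ with a given initial state and a given skeleton $\sigma$ satisfy
\[
\sum_\beta w(\beta)\,r^{|\beta|}\le c_1e^{-(1-\varepsilon)L(\sigma)},
\]
where $c_1$ does not depend on $R$. There are at most $(2R+1)^6$ skeletons with a given starting point. Hence the sum of $w(\beta)r^{|\beta|}e^{(1-2\varepsilon)L(\sigma(\beta))}$ over all pieces with a given initial state is at most $c_1(2R+1)^6$. By \eqref{eq:coercive}, the sum over the complete ones is at most $c_1(2R+1)^6e^{-\varepsilon c_0R}$. We fix $R$ so that this is at most $1/2$.

A \textit{trip} is a path with at least one step whose first and last levels, and no others, are in $B$. After its first step, a trip $\tau$ with $|\tau|>1$ splits uniquely into complete pieces followed by one last nonempty piece. Concatenate their skeletons and join both ends to $\bzero$ by segments. This defines a rooted polygon $\sigma(\tau)$. The added segments have bounded cost, so summing a geometric series gives
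\begin{equation}
\sum_{\tau;\,|\tau|>1}w(\tau)\,r^{|\tau|}e^{(1-2\varepsilon)L(\sigma(\tau))}<\infty. \label{eq:trips}
\end{equation}

For $l\ge1$, let $\sigma_l(\tau)=\sigma(\tau)$ if $|\tau|>l$, and let $\sigma_l(\tau)$ be the single point $\bzero$ otherwise. Put
\[
w_l(\tau)=w(\tau)\exp\bigl((1-2\varepsilon)L(\sigma_l(\tau))+|\tau|/l\bigr).
\]
Let $Q_l$ and $Q$ be the finite matrices indexed by $(B\setminus\{\bzero\})\times S_0$ whose entries are the sums of $w_l$ and of $w$, respectively, over the trips with given ends. The matrix $\sum_nQ^n$ is a submatrix of $\hat\Phi$, so Assumption \ref{as:finite} gives $\spr(Q)<1$. By \eqref{eq:trips} and dominated convergence, $Q_l\to Q$. Fix $l$ such that $e^{1/l}\le r$ and $\spr(Q_l)<1$.

An excursion $\omega$ splits uniquely into trips. Let $\sigma(\omega)$ be the concatenation of their polygons $\sigma_l(\tau)$. Then \eqref{eq:sk2} holds with $\delta=1/l$: the first and last trips are controlled by \eqref{eq:trips}, and the others by $\sum_nQ_l^n$.

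It remains to check \eqref{eq:sk1}. A piece and its skeleton have the same ends and lie in a square of side $2R$. The trips with at most $l$ steps, and the first steps of the other trips, lie in a fixed bounded set. So do the added segments, on which the form $x_1\,dx_2-x_2\,dx_1$ vanishes. Both bounds follow.
\end{proof}

\subsection{Asymptotic decay rates and limit shapes}

Exchanging the two coordinates changes the sign of $\calA$ and interchanges the definitions \eqref{eq:Wplus} and \eqref{eq:Wminus}. It is therefore enough to prove the next two theorems for the upper sign. We let $\gamma_-$ be the mirror image, in the diagonal, of the curve $\gamma_+$ of the matrix with exchanged coordinates.

\begin{theorem} \label{th:rate}
Under Assumptions \ref{as:irr}--\ref{as:common},
\[
\lim_{n\to\infty}\frac1{\sqrt n}\log M_\pm(n)=-2\sqrt{|W_\pm|}.
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon$ and apply Proposition \ref{pr:skeleton}. By \eqref{eq:sk2}, the excursions with $|\omega|>n^{3/4}$ have total weight $O(e^{-\delta n^{3/4}})$. For any other excursion with $\calA(\omega)\ge n$, \eqref{eq:sk1} and Theorem \ref{th:iso} give
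\[
L(\sigma(\omega))\ge2\sqrt{|W_+|(n-cn^{3/4})}
\]
when $n$ is large. Using \eqref{eq:sk2} again, we see that the upper limit is at most $-2(1-2\varepsilon)\sqrt{|W_+|}$. Let $\varepsilon\to0$ and combine this with Proposition \ref{pr:lower}.
\end{proof}

For $\eta>0$, let $M_\pm(n,\eta)$ be the total weight of the excursions $\omega$ such that
\[
\pm\calA(\omega)\ge n\quad\mbox{and}\quad d_H\bigl(\sqrt{|W_\pm|/n}\;\omega,\ \gamma_\pm\bigr)>\eta .
\]

\begin{theorem} \label{th:shape}
Under Assumptions \ref{as:irr}--\ref{as:common}, for every $\eta>0$,
\[
\limsup_{n\to\infty}\frac1{\sqrt n}\log\frac{M_\pm(n,\eta)}{M_\pm(n)}<0 .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:stab}, there is $\zeta>0$ such that every rooted polygon $\gamma$ with $\calA(\gamma)\ge(1-\zeta)|W_+|$ and $d_H(\gamma,\gamma_+)\ge\eta/2$ satisfies $L(\gamma)\ge2(1+\zeta)|W_+|$. Choose $\varepsilon$ with $(1-2\varepsilon)(1+\zeta)>1$, and apply Proposition \ref{pr:skeleton}.

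Let $n$ be large, and let $\omega$ be counted by $M_+(n,\eta)$ with $|\omega|\le n^{3/4}$. By \eqref{eq:sk1}, the polygon $\sqrt{|W_+|/n}\,\sigma(\omega)$ satisfies the two conditions above. So $L(\sigma(\omega))\ge2(1+\zeta)\sqrt{|W_+|n}$, and \eqref{eq:sk2} gives
\[
M_+(n,\eta)=O\bigl(e^{-2(1-2\varepsilon)(1+\zeta)\sqrt{|W_+|n}}+e^{-\delta n^{3/4}}\bigr).
\]
Comparing this with Theorem \ref{th:rate} completes the proof.
\end{proof}

%
\section{Concluding remark} \label{sec:concl}

The decay rate of the area and the limit shape depend on $T$ only through the three regions of \cite{Ozawa25}. The truncation $K_+$ suggested by the theory of crystals gives the correct rate exactly in case (C1). In case (C2), the requirement that the curve pass through the origin adds the area of the part of $\Gamma^{\{1\}}\cap\Gamma^{\{2\}}$ that lies to the lower right of $\Gamma^{\{1,2\}}$. This set is outside $\Gamma^{\{1,2\}}$, where the generating function of the potential matrix of $T^{\{1,2\}}$ diverges.

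Our results are on the logarithmic scale. We have not determined the factor $e^{o(\sqrt n)}$ in $M_\pm(n)$, and we have not treated matrices for which Assumption \ref{as:common} fails.

%
\end{document}
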